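# Estimation of regression functions with a varying index by maxima of minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bagirov, Clausen and Kohler showed that least squares over maxima of minima of linear functions nearly attains the one-dimensional rate in single index models of smoothness $p\le 2$. Here the index may change from point to point. The regression function is assumed to be simple, or merely smoother, along an unknown family of non-crossing flats of codimension $r$. Up to a logarithmic factor, the same estimate is shown to attain the rate which is optimal when the flats are parallel and known. The bound holds for every design on a cube and does not depend on how fast the flats turn. In the single index case no regularity of the varying direction is needed. With rational functions in place of linear ones, the rate $n^{-2p/(2p+r)}$ is obtained up to a logarithmic factor for every $p>0$.

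*Key words and phrases:* Anisotropic smoothness, dimension reduction, nonparametric regression, rate of convergence, ruled function, varying index.

*MSC subject classifications:* Primary 62G08; secondary 41A46.

## 1 Introduction

**1.1 Scope of this paper.** Bagirov, Clausen and Kohler (2009), cited below as BCK, fit maxima of minima of linear functions to regression data. They prove a $d$-dimensional rate for smooth regression functions, and a one-dimensional rate for functions which are constant on *parallel* hyperplanes. Their estimate, however, chooses the direction of each linear piece separately. We show that it therefore does not need parallelism. Both of their rates are special cases of a single theorem, in which the directions and their number are arbitrary.

**1.2 Regression estimation.** Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E\{Y|X=x\}$. An estimate $m_n$ based on the $n$ observed pairs is judged by $\mathbf E\int|m_n-m|^2d\mu$.

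**1.3 Definition of the estimate.** For $D\ge1$ let $\mathcal P_D$ be the polynomials on $\mathbb R^d$ of total degree at most $D$. Members of $\mathcal P_1$ are called linear. Let $\mathcal R_D$ be the quotients of two members of $\mathcal P_D$, with value $0$ where the denominator vanishes. For $\mathcal G=\mathcal P_D$ or $\mathcal G=\mathcal R_D$ put

$$\mathcal F_n=\Big\{\max_{k=1,\dots,K_n}\ \min_{l=1,\dots,L}g_{k,l}\ :\ g_{k,l}\in\mathcal G\Big\}.$$

Let $\tilde m_n\in\mathcal F_n$ be any measurable choice with

$$\frac1n\sum_{i=1}^n|\tilde m_n(X_i)-Y_i|^2\le\inf_{f\in\mathcal F_n}\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\frac1n. \tag{1}$$

The estimate is $m_n=T_{\beta_n}\tilde m_n$, where $T_\beta z=\max\{-\beta,\min\{z,\beta\}\}$. The estimate of BCK is the case $\mathcal G=\mathcal P_1$, $\beta_n=const\cdot\log n$.

**1.4 Main results.** Suppose the domain is filled by non-crossing flats of codimension $r$, called leaves. If $m$ has smoothness $p$ across the leaves and smoothness $q\in[p,\infty]$ along them, Theorem 1 gives the rate

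$$n^{-2/(2+\kappa)},\qquad \kappa=\frac rp+\frac{d-r}q, \tag{2}$$

up to a logarithmic factor. For $q=\infty$ this is $n^{-2p/(2p+r)}$. The rates of BCK correspond to $r=d$ and to $r=1$ with parallel leaves.

Theorem 2 removes the restriction $p\le2$. For any $p>0$ it gives the $r$-dimensional rate whenever $m$ is $p$-smooth and is a polynomial of bounded degree on each leaf. Corollary 2 gives the one-dimensional rate as soon as every point lies on *some* hyperplane on which $m$ is constant.

For $\beta_n=const\cdot\sqrt{\log n}$, the factor $\log(n)^3$ in Theorem 1 of BCK and in all these rates becomes $\log(n)^2$. This last point is only a routine refinement of their truncation argument.

**1.5 Discussion of related results.** For a fixed index, optimal rates without logarithms are known for other estimates under conditions on the design (Gaïffas and Lecué (2007)). Balázs (2026) constructs a tractable max-min estimate for Lipschitz functions. Its rate is governed by the dimension of the support of $X$, which in our setting may be $d$.

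The closest earlier work concerns functions of the nearest point on an $r$-dimensional manifold. Cloninger and Klock (2021) obtain $r$-dimensional rates with deep networks for $p\le1$, with constants depending on the volume and reach of the manifold. Wu and Maggioni (2024) treat curves and coarsely monotone links with $1/2\le p\le1$, and their bound contains an additional geometric term. Manifolds of higher dimension are studied by Wu and Maggioni (2026) and Kokot et al. (2026). Unlike us, the last three papers provide practical algorithms. Our leaves, on the other hand, need not be the normal spaces of any manifold, $m$ need not be constant on them, and no measure of their regularity enters the bound.

Rates for compositions (Juditsky, Lepski and Tsybakov (2009), Schmidt-Hieber (2020), Kohler and Langer (2021)) depend on smoothness bounds for the inner functions, which we do not assume. For known coordinate directions, (2) is the classical anisotropic rate (cf., e.g., Hoffmann and Lepski (2002)). We know of no earlier result of this kind which is uniform over unknown leaves.

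Several ideas are borrowed. The truncation argument and the use of steep linear functions as cut-offs come from BCK. The fact that a flow along straight lines has a polynomial Jacobian is classical (cf. Milnor (1978)). Countably Lipschitz fields of directions are a standard tool in optimal transport (Caffarelli, Feldman and McCann (2002), Ciosmak (2019)). Our way of avoiding a logarithm in random covering resembles the exponential decay argument of Chazelle and Friedman (1990). The new steps are a covering bound which is uniform over all families of leaves and valid up to the boundary (Lemmas 2 to 4), and the rationality of derivatives along leaves (Lemma 6).

**1.6 Notations.** A flat is an affine subspace. Simplices are closed and $d$-dimensional. We write $S^\circ$ for the interior of $S$, $|S|$ for its Lebesgue measure, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. Put $Q=[a,b]^d$.

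The letter $c$ denotes positive constants which may change from place to place. They depend only on $d,D,L,b-a$ and on the numbers $p,q,J,c_1,c_2$ introduced below. In particular they do not depend on $n,C,K_n,\beta_n,\mu$ or the leaves.

**1.7 Outline of the paper.** Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2 Analysis of the rate of convergence of the estimate

Throughout we assume $n\ge2$, $L\ge d+2$, $1\le r\le d$, $C\ge1$ and

$$\mathbf E\,e^{c_1Y^2}\le c_2,\qquad |m|\le\beta_n,\qquad X\in S_1\cup\dots\cup S_J\ \text{ a.s.},$$

where $c_1,c_2>0$ and $S_1,\dots,S_J\subset Q$ are simplices. Since $Q$ is a union of $d!$ simplices, every design on $Q$ is allowed. Set

$$\gamma_n=(\beta_n^2+\log n)\cdot\log n .$$

**Definition 1.** *Let $S$ be a simplex or a cube. A ruling of $S$ of codimension $r$ consists of a Borel set $W\subset S^\circ$ with $|S\setminus W|=0$ and of flats $A(y)\ni y$ $(y\in W)$ of dimension $d-r$, such that:*

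*(R1) If $y,z\in W$ and $z\in A(y)$, then $A(z)=A(y)$.*

*(R2) $W$ is a countable union of Borel sets on each of which $y\mapsto\Pi(y)$ is Lipschitz continuous, where $\Pi(y)$ is the orthogonal projection onto $A(y)-y$.*

*The sets $P(y)=A(y)\cap S$ are the leaves.*

Condition (R2) is purely qualitative, since nothing is assumed about the Lipschitz constants. A ruling of $S$ induces a ruling of every simplex contained in $S$.

**Theorem 1.** *Let $0<p<\infty$, $p\le q\le\infty$ and $\mathcal G=\mathcal P_D$. Assume that each $S_j$ has a ruling of codimension $r$ such that for every $y\in W$ some $g_y\in\mathcal P_D$ satisfies*

$$|m(x)-g_y(x)|\le C\cdot\big(\operatorname{dist}(x,P(y))^p+\|x-y\|^q\big)\qquad(x\in S_j), \tag{3}$$

*where the last term is omitted if $q=\infty$. Define $\kappa$ by (2). Then for every $K_n\ge J$*

$$\mathbf E\int|m_n-m|^2d\mu\le c\cdot\frac{\gamma_nK_n}n+c\cdot C^2K_n^{-2/\kappa}. \tag{4}$$

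*In particular, if $\gamma_n\le n$ and $K_n=J\lceil(C^2n/\gamma_n)^{\kappa/(2+\kappa)}\rceil$, then*

$$\mathbf E\int|m_n-m|^2d\mu\le c\cdot C^{\frac{2\kappa}{2+\kappa}}\Big(\frac{\gamma_n}n\Big)^{\frac2{2+\kappa}}. \tag{5}$$

For $\kappa=r/p$ the right-hand side of (5) is

$$c\cdot C^{\frac{2r}{2p+r}}\Big(\frac{\gamma_n}n\Big)^{\frac{2p}{2p+r}}.$$

The remaining results use ordinary smoothness in place of (3).

**Definition 2.** *Let $\bar p=\lceil p\rceil-1$. A function is $(p,C)$-smooth on $S$ if it is $\bar p$ times continuously differentiable on $S$ and its partial derivatives of order $\bar p$ are Hölder continuous with exponent $p-\bar p$ and constant $C$.*

**Corollary 1.** *Assume that $m$ is $(p,C)$-smooth on each $S_j$, and that each $S_j$ has a ruling of codimension $r$ such that either*

*(i) $p\le1$ and $m$ is constant on every leaf, or*

*(ii) $1<p\le2$ and $\nabla m$ is constant on every leaf.*

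*Then (4) and (5) hold for $\mathcal G=\mathcal P_1$ with $\kappa=r/p$.*

When the leaves turn, the derivatives of $m$ may vary along a leaf even if $m$ does not. Rational pieces capture this variation.

**Theorem 2.** *For every $p>0$ and $M\in\mathbb N_0$ there is $D_0=D_0(d,p,M)$ with the following property. Assume that $m$ is $(p,C)$-smooth on each $S_j$, and that each $S_j$ has a ruling of codimension $r$ on every leaf of which $m$ agrees with a polynomial of degree at most $M$. Then (4) and (5) hold for $\mathcal G=\mathcal R_D$, $D\ge D_0$, with $\kappa=r/p$.*

For a single index, (R1) and (R2) can be dropped.

**Corollary 2.** *Let $X\in Q$ a.s. and let $m$ be $(p,C)$-smooth on $Q$. Let $F=m$, or let $p>1$ and $F=\nabla m$. Assume that for every $y\in Q^\circ$ there is a vector $\alpha(y)\ne0$ such that*

$$F(x)=F(y)\quad\text{for all }x\in Q\text{ with }\alpha(y)\cdot x=\alpha(y)\cdot y .$$

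*Then (4) and (5) hold with $\kappa=1/p$ and a number $J$ depending only on $d$, for $\mathcal G=\mathcal R_D$ with $D\ge D_0(d,p,1)$. They also hold for $\mathcal G=\mathcal P_1$ if $F=m$ and $p\le1$, or if $F=\nabla m$ and $p\le2$.*

**Remark 1.** For $r=d$ the leaves are points, and Corollary 1 applies to every $(p,C)$-smooth function with $p\le2$. This is the setting of Corollary 1 of BCK. Their Corollary 2 (with $p\le2$) is the case of constant $\alpha(\cdot)$. We use $L\ge d+2$ where they use $L=3$, which affects only the constant.

**Remark 2.** The rates are optimal up to the logarithmic factor, already for parallel leaves, uniform design and normal errors. For $\kappa=r/p$, apply Stone (1982) to functions of $r$ coordinates. For $q<\infty$ and $D\ge\lceil q\rceil-1$, the usual anisotropic lower bound uses sums of disjoint smooth bumps with height of order $\epsilon$, width $\epsilon^{1/p}$ across the leaves and width $\epsilon^{1/q}$ along them. These satisfy (3) if $g_y$ consists of the Taylor terms of order $i$ across and order $j$ along the leaves with $i/p+j/q<1$.

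**Remark 3.** As in BCK, the results concern a global minimizer of the empirical risk, and $K_n$ depends on the smoothness. The constants grow rapidly with $d$. We do not know whether (R1) and (R2) can be dropped when $1<r<d$.

## 3 Application to particular regression models

**Coefficients depending on the index.** Write $x=(x',x'')\in[0,1]^r\times[0,1]^{d-r}$. Let $V:\mathbb R^r\to\mathbb R^{r\times(d-r)}$ be bounded with Lipschitz constant at most $1/(2\sqrt d)$. By the contraction principle,

$$u=x'+V(u)\,x'' \tag{6}$$

defines a Lipschitz function $u(x)$, and its level sets form a ruling. Constant $V$ gives a multi-index model. If $m=g\circ u$ with $g$ Lipschitz, the estimate of BCK attains $n^{-2/(2+r)}$ up to a logarithmic factor. In general $m$ is not a function of fewer than $d$ linear forms, so their corollaries give only $n^{-2/(2+d)}$.

Theorem 2 applies to every $(p,C)$-smooth function $\sum_{|\mathbf j|\le M}g_{\mathbf j}(u(x))\,x^{\mathbf j}$. Such a function may have a nonsingular Hessian everywhere.

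**Value functions.** Let $V=(Dw)^T$ be as above, with $w:\mathbb R^r\to\mathbb R^{d-r}$, and let

$$m(x)=\max_{u\in\mathbb R^r}\big\{u\cdot x'+w(u)\cdot x''-\|u\|^2/2\big\}.$$

The maximizer solves (6), and $\nabla m(x)=(u(x),w(u(x)))$. Hence Corollary 1(ii) applies with $p=2$.

**One index selecting another.** Let $m(x)=g(\alpha\cdot x,\ \theta(\alpha\cdot x)\cdot x)$, where $\theta$ is locally Lipschitz and $\alpha,\theta(u)$ are linearly independent for all $u$. If $m$ is $(p,C)$-smooth, Theorem 2 applies with $r=2$, however fast $\theta$ oscillates. For $\alpha=(0,0,1)$ and $\theta(u)=(\cos u,\sin u,0)$, the planes orthogonal to the leaves form a contact structure. So these leaves are not the normals of any surface.

**Nearest points on a manifold.** Let $m$ depend only on the nearest point of a compact $r$-dimensional $C^2$ manifold without boundary. Let $X$ have compact support in the open tube whose radius is the reach. Finitely many simplices inside the tube cover this support, and the normal spaces rule each of them. Theorem 2 gives the $r$-dimensional rate for every $p$ for which $m$ is $(p,C)$-smooth. Here $J$ depends on the support.

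**Higher smoothness along the leaves.** Let $m$ be $(p,C)$-smooth with $p\le1$. Let its restriction to each leaf be $(q,C)$-smooth, $q\ge p$, with derivatives bounded by $C$. Take for $g_y$ the Taylor polynomial of this restriction at $y$, composed with the orthogonal projection onto $A(y)$. The point $x^*\in P(y)$ nearest to $x$ satisfies $\|x^*-y\|\le\|x-y\|$. Comparing $m$ and $g_y$ through $x^*$ gives (3) with $cC$ in place of $C$. For $q\le2$ the function $g_y$ is linear, so the estimate of BCK attains (2) up to a logarithmic factor.

## 4 Proofs

We first bound the estimation error.

**Lemma 1.** *For $\mathcal G=\mathcal P_D$ and for $\mathcal G=\mathcal R_D$,*

$$\mathbf E\|m_n-m\|_\mu^2\le c\cdot\frac{\gamma_nK_n}n+2\inf_{f\in\mathcal F_n}\|f-m\|_\mu^2 .$$

**Proof.** The left-hand side is at most $4\beta_n^2$, so we may assume $K_n\le n$. Put

$$B^2=\max\{\beta_n^2,\,4\log(n)/c_1\},\quad \bar m_n=T_B\tilde m_n,\quad \bar m(x)=\mathbf E\{T_BY|X=x\}.$$

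Since $|m|\le\beta_n\le B$, we have $|m_n-m|\le|\bar m_n-m|$. The inequalities of Jensen and Markov give

$$\|m-\bar m\|_\mu^2\le\mathbf E\{Y^2I_{\{|Y|>B\}}\}\le\frac{2c_2}{c_1}e^{-c_1B^2/2}\le\frac c{n^2},\qquad \mathbf P\{\max_i|Y_i|>B\}\le\frac{c_2}{n^3}. \tag{7}$$

Let $\mathcal N(\epsilon)$ be the supremum, over all samples of size $n$, of the empirical $L_1$ covering number of $B^{-1}T_B\mathcal F_n$ at radius $\epsilon$. The subgraph of a quotient $U/R$ is a fixed Boolean combination of sign conditions on $R(x)$, $U(x)-tR(x)$ and $t$. These functions range over finite-dimensional vector spaces, so the subgraphs of $T_B\mathcal G$ have VC dimension at most $c$. Hence $B^{-1}T_B\mathcal G$ has covering numbers at most $(c/\epsilon)^c$ for $0<\epsilon<1$ (Györfi et al. (2002), Theorems 9.4 and 9.5).

Truncation commutes with maxima and minima, and a maximum of minima changes by at most the sum of the changes of its entries. Therefore $\mathcal N(\epsilon)\le(cK_n/\epsilon)^{cK_n}$ for $0<\epsilon<1$. In particular $\mathcal N(\epsilon)\le n^{cK_n}$ for all $\epsilon\ge1/(80n)$.

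Set $\Delta_n(f)=\frac1n\sum_i\big(|f(X_i)-T_BY_i|^2-|\bar m(X_i)-T_BY_i|^2\big)$. The inequality of Lee, Bartlett and Williamson (Györfi et al. (2002), Theorem 11.4), applied after division by $B$, gives for $t>0$

$$\mathbf P\big\{\|\bar m_n-\bar m\|_\mu^2-2\Delta_n(\bar m_n)>B^2t\big\}\le14\,\mathcal N(t/80)\,e^{-nt/5136}.$$

Integration over $t$ yields

$$\mathbf E\|\bar m_n-\bar m\|_\mu^2\le2\,\mathbf E\Delta_n(\bar m_n)+cB^2K_n\log(n)/n.$$

Fix $f\in\mathcal F_n$. Since $0\in\mathcal F_n$, it suffices to consider $\|f-m\|_\mu\le B$. If all $|Y_i|\le B$, truncation at $B$ increases no residual. So (1) implies

$$\Delta_n(\bar m_n)\le\Delta_n(f)+\frac1n+4B^2I_{\{\max_i|Y_i|>B\}}.$$

As $\mathbf E\Delta_n(f)=\|f-\bar m\|_\mu^2$, we obtain $\mathbf E\|\bar m_n-\bar m\|_\mu^2\le c\gamma_nK_n/n+2\|f-\bar m\|_\mu^2$. By (7), replacing $\bar m$ by $m$ changes each side by at most $cB/n$. □

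We will approximate $m$ on tubes around randomly chosen leaves. Leaves near the boundary can be small, and the next lemma provides a sampling weight which compensates for this.

**Lemma 2.** *Let $S=\{x\in[0,1]^d:\sum_ix^{(i)}\le1\}$, with barycentric coordinates $\lambda_0,\dots,\lambda_d$, and put*

$$w=(\lambda_0\cdots\lambda_d)^{-d/(d+1)}.$$

*If $y\in S^\circ$ and $A\ni y$ is a flat of dimension $s\ge1$, then $\operatorname{vol}_s(A\cap S)\ge c/w(y)$.*

**Proof.** Renumber so that $\lambda_0(y)\le\dots\le\lambda_d(y)$. For $j=s,s-1,\dots,1$ choose a unit vector $v_j\in A-y$ which is orthogonal to $v_{j+1},\dots,v_s$ and along which $\lambda_0,\dots,\lambda_{j-2}$ are constant. This is possible because these are only $s-1$ linear conditions. Choose its sign so that $\lambda_{j-1}$ does not decrease along $v_j$.

Each $\lambda_i$ has Lipschitz constant at most $\sqrt d$, and $\lambda_i(y)\ge\lambda_j(y)$ for $i\ge j$. Hence $y+d^{-1/2}\lambda_j(y)v_j\in A\cap S$. Taking the convex hull of these points and $y$ gives

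$$\operatorname{vol}_s(A\cap S)\ge c\prod_{j=1}^s\lambda_j(y)\ge c\prod_{j=1}^d\lambda_j(y)\ge\frac c{w(y)}.$$

The last step uses $\lambda_0(y)\le(\lambda_0(y)\cdots\lambda_d(y))^{1/(d+1)}$. □

For a simplex $S$ with a ruling, $y\in W$ and $0<h\le1$, define the tube

$$N_h(y)=S\cap\big(P(y)+h(S-S)\big).$$

Its points are within $h\cdot\operatorname{diam}S$ of $P(y)$, and $N_1(y)=S$. It is a $d$-dimensional polytope whose number of vertices is bounded in terms of $d$. Hence it is a union of at most $c$ simplices. The condition $x\in N_h(y)$ is closed in $(x,y,\Pi(y))$, and so it is Borel in $(x,y)$.

The following lemma is the key step.

**Lemma 3.** *On every simplex $S$ there is an absolutely continuous probability measure $\nu$ such that for every ruling of codimension $r$, every $x\in S$ and every $0<h\le1$,*

$$\nu\{y\in W: x\in N_h(y)\}\ge c\,h^r .$$

**Proof.** The assertion is invariant under affine bijections, so let $S$ and $w$ be as in Lemma 2. The function $w\ge1$ is integrable, being a multiple of a Dirichlet density. Let $\nu$ have density proportional to $w$. Put

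$$E=W\cap\big((1-h)x+hS\big),$$

so that $|E|=h^d/d!$. If $P(y)$ meets $E$, then $x\in N_h(y)$. This settles the case $r=d$. Let now $s=d-r\ge1$.

We begin by choosing a cross-section. The principal $s\times s$ minors of $\Pi(y)$ sum to one. After a permutation of coordinates we can therefore write points as $(u,t)\in\mathbb R^r\times\mathbb R^s$ so that the Borel set

$$E'=\Big\{y\in E:\det\Pi_{tt}(y)\ge\tbinom ds^{-1}\Big\}$$

has measure at least $ch^d$. Here $\Pi_{tt}$ and $\Pi_{ut}$ denote blocks of $\Pi$. On $E$ the variable $t$ stays in a cube of side $h$. By Fubini's theorem there is $t_0$ such that $E_0=\{u:(u,t_0)\in E'\}$ has $r$-dimensional measure $|E_0|\ge ch^r$.

For $u\in E_0$ the flat $A(u,t_0)$ is parametrized by

$$\Phi(u,t)=\big(u+V(u)(t-t_0),\,t\big),\qquad V(u)=\Pi_{ut}(u,t_0)\,\Pi_{tt}(u,t_0)^{-1},$$

and $\|V(u)\|\le c$. By (R2), $E_0$ splits into countably many disjoint Borel sets on each of which $V$ is Lipschitz. Extend $V$ from each of them to a Lipschitz map on $\mathbb R^r$. For almost every $u\in E_0$ the corresponding extension is differentiable at $u$. The Jacobian determinant $\delta(u,t)$ of $\Phi$ is then a polynomial in $t$ of degree at most $r$, and $\delta(u,t_0)=1$.

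The set $I_u=\{t:\Phi(u,t)\in S^\circ\}$ is bounded, open and convex, and contains $t_0$. Consequently

$$\frac1{|I_u|}\int_{I_u}|\delta(u,t)|\,dt\ge c\sup_{t\in I_u}|\delta(u,t)|\ge c. \tag{8}$$

Indeed, the first inequality is affinely invariant. By John's theorem we may assume that $I_u$ lies between concentric balls of radii $1$ and $s$. It then follows from the equivalence of norms on the polynomials of degree at most $r$.

Since $V$ is bounded, Lemma 2 gives for all $t\in I_u$

$$w(\Phi(u,t))\ge\frac c{\operatorname{vol}_sP(u,t_0)}\ge\frac c{|I_u|}. \tag{9}$$

Now suppose that $y=\Phi(u,t)\in W$ with $u\in E_0$. By (R1), $A(y)=A(u,t_0)$. Thus $P(y)$ meets $E$. Moreover $y$ determines $(u,t)$, because $A(y)$ has exactly one point with second component $t_0$.

By the area formula, the integral of $(w\circ\Phi)|\delta|$ equals the integral of $w$ times the number of preimages (Evans and Gariepy (1992), Section 3.3). We apply it on each Lipschitz piece and sum. Using $|S\setminus W|=0$, (8) and (9), we get

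$$\int_{\{y\in W:\,x\in N_h(y)\}}w(y)\,dy\ \ge\ \int_{E_0}\int_{I_u}w(\Phi(u,t))\,|\delta(u,t)|\,dt\,du\ \ge\ c|E_0|\ \ge\ ch^r.\qquad\square$$

Call $(\sigma,g)$ a *patch* if $\sigma$ is a simplex, $g\in\mathcal G$, and $g\le m$ holds $\mu$-almost everywhere on $\sigma$. The *envelope* of finitely many patches $(\sigma_k,g_k)$ is the function $g^*(x)=\max_{k:\,x\in\sigma_k}g_k(x)$.

**Lemma 4.** *Let $S$ be a simplex with a ruling of codimension $r$, and let $\Lambda,\eta\ge0$. Assume that for Lebesgue almost every $y\in W$, every $0<h\le1$ and every simplex $\sigma\subset N_h(y)$ there is $g\in\mathcal G$ with*

$$0\le m-g\le\Lambda h^p+\eta\qquad\mu\text{-almost everywhere on }\sigma. \tag{10}$$

*Then for every $K\in\mathbb N$ there are at most $K$ patches covering $S$ whose envelope satisfies*

$$\int_S|m-g^*|^2d\mu\le c\,(\Lambda K^{-p/r}+\eta)^2\,\mu(S).$$

**Proof.** Fix $j_0\in\mathbb N_0$. The only tube of level $0$ is $S$. For $j=1,\dots,j_0$ draw $\lceil2^{(j_0+j)r/2}\rceil$ independent points $y$ from $\nu$, and call the sets $N_{2^{-j}}(y)$ tubes of level $j$. Almost surely the hypothesis applies to all points drawn.

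Let $j(x)$ be the highest level of a tube containing $x\in S$. By Lemma 3, the probability that no tube of level $j\ge1$ contains $x$ is at most $\exp(-c\,2^{(j_0-j)r/2})$. Hence

$$\mathbf E\,2^{-2p\,j(x)}\le2^{-2pj_0}\Big(1+\sum_{i=0}^\infty2^{2p(i+1)}e^{-c\,2^{ir/2}}\Big)\le c\,2^{-2pj_0}.$$

By Fubini's theorem we can fix the points so that $\int_S2^{-2p\,j(x)}\mu(dx)\le c\,2^{-2pj_0}\mu(S)$.

Split each tube into simplices, and on each simplex choose $g$ according to (10). The envelope of these patches satisfies

$$0\le m(x)-g^*(x)\le\Lambda2^{-p\,j(x)}+\eta$$

for $\mu$-almost all $x\in S$. The number of patches is at most $c'2^{j_0r}$ with $c'=c'(d)$, and it is one if $j_0=0$. Take the largest $j_0$ with $c'2^{j_0r}\le K$, or $j_0=0$ if there is none. Then $2^{-j_0}\le cK^{-1/r}$, which gives the assertion. □

**Lemma 5.** *If at most $K_n$ patches cover a set of $\mu$-measure one, then their envelope satisfies $\inf_{f\in\mathcal F_n}\|f-m\|_\mu\le\|g^*-m\|_\mu$.*

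**Proof.** We may assume that the right-hand side is finite. Let $\lambda_{k,0},\dots,\lambda_{k,d}$ be the barycentric coordinates of $\sigma_k$. For $t>0$ put

$$f_t=\max_k\ \min\{g_k,\ \beta_n+t\lambda_{k,0},\ \dots,\ \beta_n+t\lambda_{k,d}\}.$$

Entries may be repeated and $L\ge d+2$, so $f_t\in\mathcal F_n$.

The following holds for $\mu$-almost every $x$. If $x\in\sigma_k$, the $k$-th minimum equals $g_k(x)$, because $g_k(x)\le m(x)\le\beta_n$. If $x\notin\sigma_k$, it is below $\beta_n$ and tends to $-\infty$ as $t\to\infty$. Thus $g^*\le f_t\le\beta_n$ and $f_t\to g^*$ almost everywhere, and dominated convergence applies. □

**Proof of Theorem 1.** Put $K_0=K_n/J\ge1$. Let $N=\lfloor K_0^{1/(\kappa q)}\rfloor$ if $q<\infty$, and $N=1$ otherwise. Since $\kappa q\ge d$, the integer $K=\lfloor K_0/N^d\rfloor$ is positive.

Divide each $S_j$ into $N^d$ simplices of diameter at most $c/N$ so that no point lies in more than $c$ of them. For this, take an affine image of the standard subdivision of $\{0\le x^{(1)}\le\dots\le x^{(d)}\le1\}$.

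Let $S$ be one of the small simplices, with the induced ruling. On a tube $N_h(y)$ of $S$, (3) gives

$$|m-g_y|\le cC\big((h/N)^p+N^{-q}\big),$$

where $N^{-q}$ is read as $0$ for $q=\infty$. Subtracting this constant from $g_y$, we obtain (10) with $\Lambda=cCN^{-p}$ and $\eta=cCN^{-q}$. By the choice of $N$ and the definition of $\kappa$,

$$\Lambda K^{-p/r}+\eta\le cC\big((K_0/N^{d-r})^{-p/r}+N^{-q}\big)\le cC\,K_0^{-1/\kappa}.$$

Apply Lemma 4 to each small simplex and collect all the patches. There are at most $JN^dK\le K_n$ of them. Additional patches can only raise an envelope, and it stays below $m$ almost everywhere. Hence the joint envelope satisfies $\|g^*-m\|_\mu^2\le cC^2K_n^{-2/\kappa}$. Lemmas 5 and 1 give (4), and inserting the stated $K_n$ gives (5). □

**Proof of Corollary 1.** Let $g_y$ be the Taylor polynomial of $m$ of order $\bar p\le1$ at $y$. In both cases it is also the Taylor polynomial at every other point of the convex set $P(y)$. Expanding at the point of $P(y)$ nearest to $x$ gives (3) with $q=\infty$ and $cC$ in place of $C$. □

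For Theorem 2 we need all derivatives of $m$ up to order $\bar p$ along a leaf, although (R2) allows only one differentiation of $\Pi$. The next lemma gets around this.

Call a function $\phi$ on a nonempty open subset of $\mathbb R^d$ *rational of degree $\ell$* if $R\phi=U$ there, for polynomials $U$ and $R\not\equiv0$ of degree at most $\ell$. For $y\in W$ put $G_y=\{z\in\mathbb R^d:y+\Pi(y)z\in S^\circ\}$.

**Lemma 6.** *Let $S$ be a simplex with a ruling. Let $m$ be $\bar p$ times continuously differentiable on $S^\circ$ and a polynomial of degree at most $M$ on each leaf. Then there is $D_1=D_1(d,\bar p,M)$ such that for almost every $y\in W$ there are polynomials $R\not\equiv0$ and $U_{\mathbf j}$ of degree at most $D_1$ with*

$$R(z)\cdot(\partial^{\mathbf j}m)(y+\Pi(y)z)=U_{\mathbf j}(z)\qquad(z\in G_y,\ |\mathbf j|\le\bar p).$$

**Proof.** For $\psi:S^\circ\to\mathbb R$ write $\psi_y(z)=\psi(y+\Pi(y)z)$. We prove the following claim. *If $\psi$ is continuously differentiable and $\psi_y$ is rational of degree $\ell$ for almost all $y$, then each $(\partial_j\psi)_y$ is rational of degree $2d\ell+d$ for almost all $y$.* Since $m_y$ is a polynomial, the lemma follows by applying the claim $\bar p$ times and multiplying the denominators.

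By (R2) and inner regularity, $W$ is up to a null set a countable union of compact sets $W'$ such that $\Pi$ is Lipschitz on $W'$ and $\psi_y$ is rational of degree $\ell$ for all $y\in W'$. A subset of a line has only countably many isolated points. By Fubini's theorem, almost every $y\in W'$ is therefore an accumulation point of $W'\cap(y+\mathbb Re_i)$ for each coordinate vector $e_i$.

Fix such a $y$ and an index $i$. Choose $y_k=y+\tau_ke_i\in W'$ with $0\ne\tau_k\to0$. Along a subsequence, the bounded matrices $(\Pi(y_k)-\Pi(y))/\tau_k$ converge to some $\Gamma_i$. Each $z\in G_y$ lies in $G_{y_k}$ for large $k$, and

$$\frac{\psi_{y_k}(z)-\psi_y(z)}{\tau_k}\ \longrightarrow\ \chi_i(z):=\nabla\psi(y+\Pi(y)z)\cdot(e_i+\Gamma_iz).$$

The left-hand side is rational of degree $2\ell$ on $G_y\cap G_{y_k}$, with polynomials $U_k,R_k$, say. Scale the joint coefficient vector of $(U_k,R_k)$ to length one and pass to a convergent subsequence. The limit $(U,R)\ne(0,0)$ satisfies $R\chi_i=U$ on the open set $G_y$. This forces $R\not\equiv0$. So $\chi_i$ is rational of degree $2\ell$.

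The definitions of $\chi_1,\dots,\chi_d$ form a linear system for $\nabla\psi(y+\Pi(y)z)$. Its matrix has entries linear in $z$ and is the identity at $z=0$, so its determinant is a nonzero polynomial. Cramer's rule proves the claim. □

**Proof of Theorem 2.** Put $D_0=D_1+\bar p+1$. We verify (10) on $S=S_j$ with $\Lambda=cC$ and $\eta=0$.

Let $y$ be as in Lemma 6, and let $\sigma\subset N_h(y)$ be a simplex. Map each vertex of $\sigma$ to a point of $P(y)$ at distance at most $ch$, and extend this to an affine map $\pi:\mathbb R^d\to A(y)$. By convexity, $\pi(x)\in P(y)$ and $\|x-\pi(x)\|\le ch$ for all $x\in\sigma$. For $\zeta\in G_y$ define the affine maps

$$z(x)=(1-h)(\pi(x)-y)+h\zeta,$$

$$\xi(x)=y+\Pi(y)z(x)=(1-h)\pi(x)+h\,(y+\Pi(y)\zeta).$$

For $x\in\sigma$ we have $\xi(x)\in S^\circ$, hence $z(x)\in G_y$, and $\|x-\xi(x)\|\le ch$.

For fixed $x$, $R(z(x))\ne0$ for Lebesgue almost all $\zeta$. By Fubini's theorem we can fix $\zeta$ so that $R(z(x))\ne0$ for $\mu$-almost all $x$. For these $x\in\sigma$,

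$$\frac1{R(z(x))}\sum_{|\mathbf j|\le\bar p}U_{\mathbf j}(z(x))\,\frac{(x-\xi(x))^{\mathbf j}}{\mathbf j!}$$

is the Taylor polynomial of $m$ about $\xi(x)$, evaluated at $x$. It differs from $m(x)$ by at most $cCh^p$. Subtracting $cCh^pR(z(x))$ from the numerator yields $g\in\mathcal R_D$ satisfying (10).

The proof is now completed as for Theorem 1 with $q=\infty$. □

It remains to construct rulings from an arbitrary field of hyperplanes.

**Lemma 7.** *Let $F$ be a continuous map on $Q$ satisfying the hyperplane condition of Corollary 2. Then $Q$ is a union of at most $J(d)$ simplices, each having a ruling of codimension one on whose leaves $F$ is constant.*

**Proof.** The case $d=1$ is trivial, so let $d\ge2$. A *chord* is a nonempty intersection of a hyperplane with $Q^\circ$. It is *level* if $F$ is constant on it. Convergence of chords means convergence of their hyperplanes. A chord which is a limit of level chords is level. If two distinct chords meet, then so do any two chords sufficiently close to them.

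*A maximal family of chords.* Call a chord *essential* if it is a limit of level chords carrying pairwise distinct values of $F$. An essential chord meets no other level chord, since that chord would meet all but finitely many of the approximating ones. If $F$ is not constant near $y\in Q^\circ$, there are $y_k\to y$ with distinct values $F(y_k)$. A subsequence of their level chords converges, so $y$ lies on an essential chord.

By Zorn's lemma the essential chords belong to a maximal family $\mathcal H$ of pairwise disjoint chords. Its members are level, because $F$ is locally constant off the essential chords. A chord which is a limit of members meets no other member, and so belongs to $\mathcal H$. Hence the union $Z$ of $\mathcal H$ is closed in $Q^\circ$.

*The shape of the remaining regions.* Let $G$ be a component of $Q^\circ\setminus Z$. Then $F$ is constant on $G$, and by maximality $G$ contains no chord. Call $H\in\mathcal H$ a *wall* of $G$ if it meets $\overline G$. Let $\ell_H$ be a linear function vanishing on $H$ and positive on $G$, and call $\{x\in Q:\ell_H(x)<0\}$ a *cap* of $G$. We have

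$$G=\{x\in Q^\circ:\ell_H(x)>0\text{ for all walls }H\},$$

since the set on the right is convex, contains $G$, and contains no boundary point of $G$.

If $H\ne H'$ are walls, then $\ell_H>0$ on $H'$, because $H'$ is connected, misses $H$ and meets $\overline G$. It follows that no $x\in Q^\circ$ has both $\ell_H(x)\le0$ and $\ell_{H'}(x)\le0$. Otherwise a segment from $G$ to $x$ would meet one of the two walls at a point where the function of the other is nonpositive. So the caps are disjoint. Each contains a vertex of $Q$, and therefore $G$ has at most $2^d$ walls.

It also has at least three. With no wall or one wall, $G$ would obviously contain a chord. With exactly two, it would contain the chord $\{x\in Q^\circ:\ell_H(x)=\ell_{H'}(x)\}$.

*The number of remaining regions.* Assign to $G$ three vertices of $Q$ lying in three different caps. Let $G'\ne G$ be another component. It lies in one cap $\{\ell_H<0\}$ of $G$. The convex set $O=\{x\in Q^\circ:\ell_H(x)>0\}$ misses $G'$. It also misses every wall of $G'$, since such a wall either equals $H$ or is contained in $\{\ell_H<0\}$. So $O$ lies in one cap of $G'$, and no other cap of $G'$ meets $\overline O$.

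Two of the vertices assigned to $G$ lie in $\overline O$. Hence $G'$ is assigned a different triple, and there are at most $8^d$ components.

*The rulings.* Cut $Q$ along all walls of all components, and triangulate the resulting polytopes without new vertices. This yields at most $J(d)$ simplices $S$. Each $S^\circ$ lies either in one component or in $Z$. In the first case we rule $S$ by parallel hyperplanes.

In the second case let $W=S^\circ$, and let $A(y)$ be the hyperplane of the member of $\mathcal H$ through $y$. Then (R1) holds. If $A(x)$ and $A(y)$ form an angle $\theta>0$, they meet at a point within $\|x-y\|/\sin\theta$ of $y$. This point is not in $Q^\circ$, so

$$\|\Pi(x)-\Pi(y)\|=\sin\theta\le\frac{\|x-y\|}{\operatorname{dist}(y,\partial Q)}.$$

Thus $\Pi$ is Lipschitz on compact subsets of $S^\circ$, which gives (R2). In both cases $F$ is constant on the leaves by continuity. □

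**Proof of Corollary 2.** Take for $S_1,\dots,S_J$ the simplices of Lemma 7. On their leaves $m$ is constant if $F=m$, and linear if $F=\nabla m$. The assertions follow from Theorem 2 with $r=M=1$ and from Corollary 1 with $r=1$. □

## References

[1] Bagirov, A. M., Clausen, C., and Kohler, M. (2009). Estimation of a regression function by maxima of minima of linear functions. *IEEE Transactions on Information Theory* **55**, pp. 833–845.

[2] Balázs, G. (2026). Near-optimal delta-convex estimation of Lipschitz functions. *Journal of Machine Learning Research* **27**(134), pp. 1–41.

[3] Caffarelli, L. A., Feldman, M., and McCann, R. J. (2002). Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *Journal of the American Mathematical Society* **15**, pp. 1–26.

[4] Chazelle, B., and Friedman, J. (1990). A deterministic view of random sampling and its use in geometry. *Combinatorica* **10**, pp. 229–249.

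[5] Ciosmak, K. J. (2019). Leaves decompositions and optimal transport of vector measures. arXiv:1905.02182.

[6] Cloninger, A., and Klock, T. (2021). A deep network construction that adapts to intrinsic dimensionality beyond the domain. *Neural Networks* **141**, pp. 404–419.

[7] Evans, L. C., and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions.* CRC Press.

[8] Gaïffas, S., and Lecué, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. *Electronic Journal of Statistics* **1**, pp. 538–573.

[9] Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

[10] Hoffmann, M., and Lepski, O. (2002). Random rates in anisotropic regression. *Annals of Statistics* **30**, pp. 325–396.

[11] Juditsky, A. B., Lepski, O. V., and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Annals of Statistics* **37**, pp. 1360–1404.

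[12] Kohler, M., and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics* **49**, pp. 2231–2249.

[13] Kokot, A., Hemmady, A., Thiyageswaran, V., and Meila, M. (2026). Local EGOP for continuous index learning. arXiv:2601.07061.

[14] Milnor, J. (1978). Analytic proofs of the "hairy ball theorem" and the Brouwer fixed point theorem. *American Mathematical Monthly* **85**, pp. 521–524.

[15] Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* **48**, pp. 1875–1897.

[16] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* **10**, pp. 1040–1053.

[17] Wu, Y., and Maggioni, M. (2024). Conditional regression for the nonlinear single-variable model. arXiv:2411.09686.

[18] Wu, Y., and Maggioni, M. (2026). The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.
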